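# A Margin Dichotomy for Rational Kernels on Three-Letter Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Kontorovich and Mohri showed that rational kernels linearly separate exactly the stochastic languages. They also observed that the counting kernel separates $\{x:|x|_b>\alpha|x|_a\}$ with zero margin when $\alpha>0$ is irrational. We ask whether a different rational kernel can restore a positive margin. Weights are real and, as in their work, each hyperplane is defined by finitely many strings.

For their example the answer is yes, for every $\alpha$. It is also yes for any linear inequality in the letter counts whose non-zero values are at least the reciprocal of a fixed tower of exponentials in the length. For the languages $\{x:|x|_c>\alpha|x|_a+\beta|x|_b\}$ with $\alpha,\beta>0$, we give a necessary and sufficient Diophantine condition and prove a dichotomy. Either some rational kernel achieves a positive margin, or, for every rational kernel and separating hyperplane, the margin at length $n$ falls infinitely often below the reciprocal of any fixed tower in $n$. The second alternative holds for an explicit pair and for a comeager set of pairs. We also construct one-letter stochastic languages with this property.

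## 1 Motivation

Kontorovich, Cortes and Mohri [7] proposed to learn a language by separating it from its complement in the feature space of a string kernel. The guarantees for this approach depend on the margin. For rational kernels, those computed by weighted transducers [2], Cortes, Kontorovich and Mohri [3] proved that the separable languages are the stochastic ones. They established a positive margin for kernels with finite range, which separate only regular languages. They also showed that the counting kernel separates
$$L_\alpha=\{x\in\{a,b\}^*:|x|_b>\alpha|x|_a\}$$
with zero margin when $\alpha>0$ is irrational [3, Section 4.2].

That example concerns one kernel. It leaves open whether the characterization of [3] can be strengthened so that every stochastic language has a positive margin with a suitable rational kernel.

Two neighboring cases are understood. For automata with rational weights, a positive margin is obtained by clearing denominators, an argument going back to Turakainen [12]. With arbitrary embeddings, every countable class is separable with positive margins [6]. To our knowledge, the question has not been settled for real weights, even for $L_\alpha$.

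We prove that every $L_\alpha$ has a positive margin with some rational kernel, however well $\alpha$ is approximated by rationals. Over any alphabet, we show that a linear inequality in the letter counts can be given a positive margin whenever its non-zero values decay no faster than the reciprocal of a fixed tower. Rescaling the weights compensates only for a single exponential.

Our main result determines exactly where this stops for the languages
$$L_{\alpha,\beta}=\{x\in\{a,b,c\}^*:|x|_c>\alpha|x|_a+\beta|x|_b\},\qquad \alpha,\beta>0.$$
Consider the extremely good rational approximations of $(\alpha,\beta)$ whose two errors have opposite signs. A positive margin is possible precisely when these approximations arrive along finitely many directions, in a quantitative sense. Otherwise, no fixed tower bounds the inverse margin of any rational kernel. A related construction gives the same lower bound for a one-letter language. Thus the characterization of [3] cannot be given a margin guarantee over any alphabet.

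The kernels we construct depend on the target language, and their feature vectors may grow exponentially. For strings of length at most $n$, the dichotomy therefore says that the ratio of radius to margin either can be made $2^{O(n)}$ or cannot be bounded by any fixed tower.

Several ingredients are classical. We use Dirichlet's theorem [9] and the interpolation of phases along lacunary sequences [5]. The lower bound uses a finite version of the principle that a non-negative trigonometric sum with mean zero vanishes; see [1] for related sign arguments for linear recurrences. One-letter languages defined by thresholding a rotation were studied in [10].

Section 2 fixes the notation. Section 3 contains the two general constructions, and Section 4 proves the dichotomy. Section 5 gives the examples.

## 2 Preliminaries

Let $E_0(t)=t$ and $E_{h+1}(t)=2^{E_h(t)}$. For a vector $y$, $|y|$ denotes its $\ell_1$ norm. The distance from a real number $t$ to the nearest integer is $\|t\|_{\mathbb Z}$. We will use the inequalities $|\sin\pi t|\ge2\|t\|_{\mathbb Z}$ and $\|n\sqrt2\|_{\mathbb Z}\ge1/(4n)$ for integers $n\ge1$.

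### 2.1 Separators and Margins

A real weighted automaton computes a function $f(x_1\cdots x_n)=\lambda^\top A_{x_1}\cdots A_{x_n}\gamma$. These functions are closed under sums, pointwise products, and changes of finitely many values. We call $f$ a *separator* of $L$ if $L=\{x:f(x)>0\}$. The languages that have a separator are the stochastic languages [11].

Let $K$ be a positive definite symmetric rational kernel with feature map $\Phi$. Following [3], a hyperplane is given by $f(x)=\langle w,\Phi(x)\rangle+w_0$, where $w$ is a finite linear combination of vectors $\Phi(x_i)$. Its margin is $\inf_x|f(x)|/\|w\|$. The function $f$ is computed by a weighted automaton [3, proof of Theorem 1], so a lower bound for all separators applies to all rational kernels.

**Definition 1.** *A language $L$ has a* positive margin *if some rational kernel separates it by a hyperplane with positive margin. The margin of $L$* collapses *if, for every separator $f$ of $L$ and every $k$, infinitely many strings satisfy $|f(x)|<1/E_k(|x|)$.*

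**Lemma 1.** *Suppose that a weighted automaton $g$ and a constant $C>0$ satisfy $g(x)\ge C^{-|x|}$ on $L$ and $g(x)\le-C^{-|x|}$ outside $L$, with finitely many exceptions. Then $L$ has a positive margin.*

*Proof.* Multiplying by $C^{|x|}$ and correcting the exceptions gives a separator $S$ with $|S|\ge1$. As in [3], let $T$ map $x$ to the empty string with weight $S(x)$. The kernel $T\circ T^{-1}$ has the one-dimensional feature map $\Phi=S$. The hyperplane $w=1$, $w_0=0$ has margin at least one. □

By Turakainen's normal form [11] (see [3, Theorem 2]), a positive margin therefore corresponds to a probabilistic automaton whose values on non-empty strings stay at distance $C^{-|x|}$ from the cut-point. Rabin's isolated cut-points [8] require a constant distance.

### 2.2 Half-Space Languages

Fix a real linear form $\ell$ in $m$ variables. It defines the language of strings whose vector of letter counts $y\in\mathbb N^m$ satisfies $\ell(y)>0$. Put $s(y)=1$ if $\ell(y)>0$, and $s(y)=-1$ otherwise. The difficult points are those of
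$$Y_h=\{y\in\mathbb N^m\setminus\{0\}:|\ell(y)|<1/E_h(|y|)\},\qquad h\ge1.$$

Let $\mathcal R$ be the real algebra of functions on $\mathbb N^m$ generated by the coordinates and the functions $C^{|y|}$ with $C>0$, $\sin(\theta\cdot y)$ and $\cos(\theta\cdot y)$. Each member of $\mathcal R$, applied to the letter counts, is computed by a weighted automaton and grows at most exponentially.

We use the following terms.

- A function is *negligible* if it is $O(C^{-|y|})$ for every $C>0$.
- A function $g\in\mathcal R$ *decides* a set $U$ if, for some $C$, $s(y)g(y)\ge C^{-|y|}$ for all but finitely many $y\in U$. The set $U$ is then *decided*.
- A function $g\in\mathcal R$ is *harmless* on $U$ if $sg$ is bounded below on $U$ by a negligible function.

By Lemma 1, the language has a positive margin if $\mathbb N^m$ is decided.

**Lemma 2.** *Let $U'\subseteq U$. If $g$ decides $U\setminus U'$ and is harmless on $U'$, and $g'$ decides $U'$, then $g+D^{-|y|}g'$ decides $U$ for $D$ large enough.*

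*Proof.* Choose $D$ so that $D^{-|y|}|g'(y)|$ is at most half the exponential lower bound for $sg$ on $U\setminus U'$. On $U'$, the second term has the correct sign and an exponential lower bound, so it eventually exceeds twice any negligible function. □

## 3 Positive Margin

This section gives two ways of deciding points very close to the hyperplane $\ell=0$.

### 3.1 Amplification

The first construction gains one level of the tower. It stores magnified copies of the small values of $\ell$ in the fractional parts of a single linear form.

**Proposition 1.** *Let $U\subseteq\mathbb N^m$. If $U\cap Y_h$ is decided for some $h\ge1$, then $U$ is decided.*

*Proof.* The function $\ell$ decides the complement of $Y_1$ and is harmless on $Y_1$. By Lemma 2, it suffices to find, for each $h\ge1$, a vector $\theta$ such that $\sin(2\pi\theta\cdot y)$ decides $Y_h\setminus Y_{h+1}$ and is harmless on $Y_{h+1}$.

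For $y\in Y_h$ with $\ell(y)\ne0$, put $Q(y)=1/|\ell(y)|$ and define $X(y)>|y|$ by $E_h(X(y))=Q(y)$. Let $D=2m+4$ and $N_n=2^{D^n}$. For $i\ge1$, *stage $i$* consists of the points with
$$N_{m(i-1)}<X(y)\le N_{mi}.$$
Only finitely many of these points belong to no stage.

Write $X=N_{mi}$, so that $X>m$. We claim that the values $Q(y)$ of stage $i$ are covered by at most $m$ intervals $[Q,QX^{m+1}]$ whose left endpoints are among these values. Otherwise, a greedy choice gives $y^{(0)},\dots,y^{(m)}$ with $Q(y^{(j+1)})>X^{m+1}Q(y^{(j)})$. By Cramer's rule, these vectors satisfy a non-trivial integer relation with coefficients bounded by $X^m$. If $j$ is the first index with a non-zero coefficient, applying $\ell$ gives
$$|\ell(y^{(j)})|\le (m/X)\,|\ell(y^{(j)})|,$$
which is impossible.

Number these intervals in increasing order by indices $n\in\{mi+1,\dots,mi+m\}$, and call their left endpoints $Q_n$. Over all stages, $Q_n$ increases with $n$. Assign each point to an interval of its own stage containing $Q(y)$. A point assigned to $n$ satisfies
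$$|y|\le N_{n-1},\qquad Q_n\le Q(y)\le Q_nN_n^{m+1}.$$

Dirichlet's theorem states that, for $v\in\mathbb R^m$ and an integer $N\ge1$, some integer multiple $kv$ with $1\le k\le N^m$ is within $1/N$ of $\mathbb Z^m$ in every coordinate. Apply it with $N=N_n$ to the coefficient vector of $Q_nN_n^{-m-1}\ell$. This gives a real number $M_n$ and a vector $\eta_n$ with
$$Q_nN_n^{-m-1}\le M_n\le Q_n/N_n,\qquad \|\eta_n\|_\infty\le1/N_n,\qquad \eta_n\cdot y\equiv M_n\ell(y)\pmod 1$$
for all $y\in\mathbb Z^m$. Set $M_n=0$ and $\eta_n=0$ for unused indices, and let $\theta=\sum_n\eta_n$.

If $y$ is assigned to $n$, then
$$\theta\cdot y\equiv\Big(\sum_{j\le n}M_j\Big)\ell(y)+\sum_{j>n}\eta_j\cdot y\pmod 1.$$
The first term has sign $s(y)$. Its absolute value is at least $N_n^{-2m-2}$ and at most $\sum_{j\ge2}1/N_j\le1/8$. The second term has absolute value at most $2N_{n-1}/N_{n+1}\le N_n^{-2m-3}$. Since $N_n\le X(y)^{D^{2m}}$, we obtain
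$$s(y)\sin(2\pi\theta\cdot y)\ge N_n^{-2m-2}\ge X(y)^{-(2m+2)D^{2m}}.$$

Outside $Y_{h+1}$ we have $X(y)\le2^{|y|}$, so the sine decides $Y_h\setminus Y_{h+1}$. If $\ell(y)=0$, every $\eta_n\cdot y$ is an integer and the sine vanishes. Hence it is harmless on $Y_{h+1}$. □

**Theorem 1.** *Let $A$ be a real affine function on $\mathbb N^m$. Assume that, for some $h\ge1$, every $y\in\mathbb N^m$ satisfies $A(y)=0$ or $|A(y)|\ge1/E_h(|y|)$. Then the language of strings whose letter counts satisfy $A(y)>0$ has a positive margin.*

*Proof.* Write $A(y)=\ell(y,1)$ and let $U=\mathbb N^m\times\{1\}$. The set $U\cap Y_h$ contains only zeros of $\ell$, so the constant $-1$ decides it. Apply Proposition 1, fix the last coordinate to one, and use Lemma 1. □

### 3.2 Thin Sets and Two Letters

The second construction needs no lower bound on $|\ell|$. Call a set $Z\subseteq\mathbb N^m\setminus\{0\}$ *thin* if it has the following two properties.

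- (a) If $tp\in Z$, with $p$ a primitive integer vector, then $p,2p,\dots,tp\in Z$.
- (b) If $y,y'\in Z$ are linearly independent and $|y|\le|y'|$, then $|y'|\ge2^{|y|-1}$.

Every $Y_h$ satisfies (a).

**Lemma 3.** *Every thin set is decided.*

*Proof.* The function $s$ is constant on each ray. If one ray contains infinitely many points of $Z$, then (a) and (b) leave only finitely many points outside it, and a constant decides $Z$.

Otherwise, discard the finitely many points on rays whose primitive vector has norm less than 5. List the remaining primitive vectors $p_1,p_2,\dots$ by non-decreasing norm, and let $y=tp_n\in Z$. If $|y|>|p_{n+1}|$, some multiple of $p_n$ in $Z$ has norm in $(|p_{n+1}|,2|p_{n+1}|]$, contradicting (b). Thus $|y|\le|p_{n+1}|$, and (b) gives
$$|p_{n+1}|\ge2^{|y|-1}\ge2|p_n|.$$

Given real numbers $\tau_n$, choose successively real $\eta_n$ with $|\eta_n|\le1/|p_n|$ and $(\eta_1+\dots+\eta_n)|p_n|\equiv\tau_n\pmod1$. Then $\theta=\sum_n\eta_n$ satisfies
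$$\theta|y|\equiv t\tau_n+O(|y|2^{-|y|})\pmod 1\qquad\text{for }y=tp_n\in Z.$$
Define $\theta_+$ by taking $\tau_n=\sqrt2$ when $s(p_n)=1$ and $\tau_n=0$ otherwise. Define $\theta_-$ by the opposite choice. The function
$$g(y)=\sin^2(\pi\theta_+|y|)-\sin^2(\pi\theta_-|y|)$$
satisfies $s(y)g(y)\ge1/(4|y|^2)-O(|y|2^{-|y|})$, so it decides $Z$. □

**Theorem 2.** *For every real $\alpha$, the language $L_\alpha$ has a positive margin.*

*Proof.* Let $\ell(y)=y_2-\alpha y_1$. If $y,y'\in Y_1$ are independent and $|y|\le|y'|$, then
$$1\le|\det(y,y')|=|y_1\ell(y')-y_1'\ell(y)|\le\tfrac12+|y'|2^{-|y|}.$$
Hence $Y_1$ is thin. Apply Lemma 3, Proposition 1 and Lemma 1. □

## 4 Characterization for Three Letters

In this section $\alpha,\beta>0$ and $\ell(y)=y_3-\alpha y_1-\beta y_2$. We write $\bar y=(y_1,y_2)$.

### 4.1 Tame Pairs

For $r\in\mathbb Q^2$, let $q_r$ be the least common denominator of its coordinates. Its *error* is $\delta_r=r-(\alpha,\beta)$. When the error is non-zero, its *direction* is $\hat\delta_r=\delta_r/|\delta_r|$. We have
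$$\ell(y)=(y_3-r\cdot\bar y)+\delta_r\cdot\bar y,\tag{1}$$
where the first term is an integer multiple of $1/q_r$.

**Definition 2.** *The pair $(\alpha,\beta)$ is* tame *if there are an integer $h$ and a finite set $W\subset\mathbb R^2$ with the following property. For every real $X\ge1$ and every $r\in\mathbb Q^2$ whose error has one positive and one negative coordinate,*
$$q_r\le X\ \text{ and }\ |\delta_r|\le\frac1{E_h(X)}\quad\Longrightarrow\quad\min_{\omega\in W}|\hat\delta_r-\omega|\le\frac1X.$$

Increasing $h$ preserves this property. It is enough to verify it for $X\ge X_0$, since a $1/X_0$-net of directions can be added to $W$.

**Theorem 3.** *Let $\alpha,\beta>0$. If $(\alpha,\beta)$ is tame, then $L_{\alpha,\beta}$ has a positive margin. If it is not tame, then the margin of $L_{\alpha,\beta}$ collapses.*

The next two subsections prove the two assertions.

### 4.2 Construction of a Separator

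On the plane $y_3=r\cdot\bar y$, the sign of $\ell$ is that of $\hat\delta_r\cdot\bar y$. Tameness allows us to replace $\hat\delta_r$ by one of finitely many vectors. We construct trigonometric factors that select the appropriate vector on each plane, and show that the points left undecided form a thin set.

*Proof of the first assertion.* If $\alpha$ and $\beta$ are rational, Theorem 1 applies. We may therefore assume that every $\delta_r$ is non-zero. Let $h_0$ and $W$ witness tameness, with $h_0$ so large that $F=E_{h_0}$ satisfies $F(t)\ge4t^4$ for $t\ge1$.

*Good approximations.* Call $r$ *good* if $|\delta_r|\le1/F(q_r)$. For such $r$, define $X_r\ge q_r$ by $F(X_r)=1/|\delta_r|$.

If $r\ne r'$ are good and $q_r\le q_{r'}$, then $|r-r'|\ge1/(q_rq_{r'})$ and $|\delta_{r'}|\le1/(2q_rq_{r'})$. Thus $|\delta_r|\ge1/(2q_rq_{r'})$, and
$$q_{r'}\ge F(X_r)/(2q_r)\ge2X_r.\tag{2}$$
In particular, the intervals $[q_r,X_r]$ are disjoint, and successive denominators at least double.

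Associate to each good $r$ a vector $\omega_r$ as follows.

- If the coordinates of $\delta_r$ have opposite signs, take $\omega_r\in W$ within $1/X_r$ of $\hat\delta_r$.
- If they have the same strict sign, take $\omega_r=\pm(1,1)$ with that sign.
- If one of them is zero, take $\omega_r=\hat\delta_r$.

Only finitely many vectors occur. In all three cases, for $y\in\mathbb N^3$,
$$\ell(y)=\delta_r\cdot\bar y\quad\Longrightarrow\quad s(y)\,\omega_r\cdot\bar y\ge|\hat\delta_r\cdot\bar y|-|y|/X_r.\tag{3}$$

By Proposition 1, it suffices to decide $Y=Y_{h_0+4}$. For $y\in Y$, put $z=z(y)=E_2(|y|)$. Any polynomial in $|y|$ divided by $z$ is negligible, and
$$|\ell(y)|<2^{-F(2^z)}\le F(2^z)^{-2}\le F(z)^{-2}.\tag{4}$$
Call a good $r$ *critical* for $y$ if $q_r\le z\le X_r$. By (2), there is at most one such $r$. If $r$ is critical, then (1) and (4) give
$$|y_3-r\cdot\bar y|\le(1+|y|)/F(z)<1/q_r.$$
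The left side must vanish, so $\ell(y)=\delta_r\cdot\bar y$.

*Selecting factors.* For good $r$, put $\sigma_r(y)=\hat\delta_r\cdot\bar y/q_r$. If $\sigma\ne0$ and $\kappa$ is uniform in $[1,2]$, the event $\|\kappa\sigma\|_{\mathbb Z}<\varepsilon\min(1,|\sigma|)$ has probability at most $4\varepsilon$. The sum of $|y|^{-4}$ over $\mathbb N^3\setminus\{0\}$ converges. A union bound therefore gives an absolute constant $c_0>0$ and numbers $\kappa_r\in[1,2]$ such that
$$\|\kappa_r\sigma_r(y)\|_{\mathbb Z}\ge c_0|y|^{-4}\min(1,|\sigma_r(y)|)\qquad\text{for all }y\ne0.\tag{5}$$

Let $M_r$ be the largest integer multiple of $q_r$ not exceeding $\kappa_r/(q_r|\delta_r|)$, and put $\eta_r=M_r\delta_r$. Then $|\eta_r|\le2/q_r$ and $0\le M_r\le2F(X_r)$. By (1), $\eta_r\cdot\bar y\equiv M_r\ell(y)\pmod1$. Define
$$\theta_\omega=\sum_{r\text{ good},\ \omega_r=\omega}\eta_r,\qquad g(y)=\sum_\omega(\omega\cdot\bar y)\sin^2(\pi\theta_\omega\cdot\bar y).$$
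The series converge by (2), and $g\in\mathcal R$.

Fix $y\in Y$ and consider the terms $\eta_r\cdot\bar y$ modulo one.

- Those with $q_r>z$ contribute at most $4|y|/z$ in total.
- There are at most $z$ terms with $X_r<z$. By (4), each contributes at most $|M_r\ell(y)|\le2/F(z)$.
- A critical term differs from $\kappa_r\sigma_r(y)$ by at most $q_r|\delta_r||y|\le|y|/z$.

Thus $g(y)$ is negligible when $y$ has no critical approximation. When $r$ is critical, (3) shows that, up to a negligible error,
$$s(y)g(y)\ge q_r|\sigma_r(y)|\sin^2(\pi\kappa_r\sigma_r(y)).$$
Hence $g$ is harmless on $Y$.

Let $Z$ consist of the points $y\in Y$ that have no critical $r$ with $|\sigma_r(y)|\ge2^{-|y|}$. By (5), $g$ decides $Y\setminus Z$. By Lemmas 2 and 3, it remains to show that $Z$ is thin.

*Property (a).* Let $y\in Z$, and let $y'$ be a shorter non-zero integer point on its ray. Then $y'\in Y$. Suppose that $y'\notin Z$, and let $r$ be critical for $y'$. We have
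$$|\ell(y)|\ge|\ell(y')|=q_r|\delta_r||\sigma_r(y')|\ge|\delta_r|2^{-|y|}.$$
With $z=z(y)$, inequality (4) gives $|\delta_r|\le1/F(z)$, that is, $z\le X_r$. Also $q_r\le z(y')\le z$. Thus $r$ is critical for $y$, and $|\sigma_r(y)|\ge|\sigma_r(y')|\ge2^{-|y|}$. This contradicts $y\in Z$.

*Property (b).* Suppose that $y,y'\in Z$ are independent and $|y|\le|y'|<2^{|y|-1}$. Put $z=z(y)$, so that $z\le z(y')\le2^z$. By (4),
$$\Delta:=|y'||\ell(y)|+|y||\ell(y')|\le1/F(2^z)<1.$$

Let $d=\det(\bar y,\bar y')$. Since $|\ell(y)|<1$, some $y_i$ with $i\in\{1,2\}$ is non-zero. If $d=0$, then $y_iy'-y_i'y$ is a non-zero integer multiple of $(0,0,1)$, and applying $\ell$ gives $\Delta\ge1$. So $d\ne0$.

Let $r$ solve $r\cdot\bar y=y_3$ and $r\cdot\bar y'=y_3'$. Then $\delta_r\cdot\bar y=\ell(y)$ and $\delta_r\cdot\bar y'=\ell(y')$. By Cramer's rule, $q_r$ divides $d$ and $|d||\delta_r|\le\Delta$. Thus $q_r\le|y||y'|\le z$ and $|\delta_r|\le1/F(2^z)$, so $r$ is good and critical for both points. Since both lie in $Z$,
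$$|d||\delta_r|\le\Delta<q_r|\delta_r|\big(|y'|2^{-|y|}+|y|2^{-|y'|}\big)<q_r|\delta_r|.$$
This contradicts the fact that $q_r$ divides $d$. □

### 4.3 Lower Bound

The converse rests on a pigeonhole argument over scales. A *character* of $\mathbb Z^d$ is a homomorphism into the unit circle. The distance between two characters is the maximum of $|\chi(e)-\chi'(e)|$ over the standard basis vectors $e$.

**Lemma 4.** *Let $\chi_0,\dots,\chi_N$ be characters and let $1\le R_0\le\dots\le R_{N+1}$. There are $i\le N$ and a partition of the indices such that distances are at most $N/R_{i+1}$ within each class and greater than $1/R_i$ between classes.*

*Proof.* Join two indices when their distance is at most $1/R_i$. As $i$ increases, the partition into connected components is refined. It has between $1$ and $N+1$ classes, so two consecutive partitions coincide. □

*Proof of the second assertion of Theorem 3.* Let $f$ be a separator with $|f(x)|\ge1/E_k(|x|)$ for all long strings $x$. We show that $(\alpha,\beta)$ is tame. Implied constants depend only on $f,k,\alpha,\beta$.

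*The set $W$.* By the Jordan form, when all coordinates of $y$ are large enough,
$$G(y):=f(a^{y_1}b^{y_2}c^{y_3})=\sum_{j=0}^NP_j(y)\,e^{\lambda_j(y)}u_j(y).$$
Here the $P_j$ are complex polynomials, the $\lambda_j$ are real linear forms, and the $u_j$ are characters. Allowing $P_0=0$, we may assume that $u_0=1$. For $\xi\in\mathbb R^2$, let $p_j(\xi)$ and $\mu_j(\xi)$ be the values of $P_j$ and $\lambda_j$ at $(\xi_1,\xi_2,\alpha\xi_1+\beta\xi_2)$.

Consider the following finite list of non-zero homogeneous polynomials:

- the coordinates $\xi_1$ and $\xi_2$;
- the non-zero differences $\mu_i-\mu_j$;
- the highest-degree components of the non-zero sums $\sum_{j\in S}p_j$, for $S\subseteq\{0,\dots,N\}$.

Let $V$ be the union of their zero sets in the segment $\{\xi\ge0:|\xi|=1\}$. This set is finite. There is a constant $c_1$ such that, for large $X$, every listed polynomial has modulus at least $X^{-c_1}$ at all points of the segment farther than $1/X$ from $V$. Put
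$$W=\{\pm(v_2,-v_1):v\in V\},\qquad h=2+(N+1)(k+2).$$

Suppose that $r$ violates Definition 2 for these data and a large $X$. Write $q=q_r$ and $\delta=\delta_r$. The point $v=(|\delta_2|,|\delta_1|)/|\delta|$ satisfies $\delta\cdot v=0$ and is farther than $1/X$ from $V$.

*Grouping the terms.* For $t\in\mathbb Z^2$, put $y(t)=(qt_1,qt_2,q\,r\cdot t)\in\mathbb Z^3$, so that $\ell(y(t))=q\,\delta\cdot t$. Apply Lemma 4 to the characters $\chi_j(t)=u_j(y(t))$, with
$$R_0=\lceil2^X\rceil,\qquad R_{i+1}=E_{k+2}(R_i).$$
Write $R=R_i$ and $R'=R_{i+1}$ for the resulting index. Then $q\le R$ and $|\delta|\le1/R'$.

Choose a representative $\chi_J$ in each class $J$, taking the trivial character for the class of $0$. Let $p_{J,\mu}$ be the sum of the $p_j$ with $j\in J$ and $\mu_j=\mu$.

Suppose that $t_1,t_2\ge R$ and $|t|\le2R^4$. Then all coordinates of $y(t)$ are large, and $|y(t)|=O(R^5)$. Moving $y(t)$ onto the plane $\ell=0$ changes its last coordinate by $O(R^5/R')$. Replacing a character by its representative changes its value by $O(R^4/R')$. Therefore
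$$G(y(t))=\sum_{J,\mu}p_{J,\mu}(qt)\,e^{\mu(qt)}\chi_J(t)+O\big(e^{O(R^5)}/R'\big).\tag{6}$$
Since $R'=E_{k+2}(R)$, the error is smaller than $1/E_k(|y(t)|)$ for large $X$. The assumption on $f$ thus implies that some $p_{J,\mu}$ is non-zero.

Among the forms $\mu$ for which some $p_{J,\mu}$ is non-zero, choose the one maximizing $\mu(v)$. Let $d$ be the largest degree of the $p_{J,\mu}$ for this $\mu$. Let $\gamma_J$ be the value at $v$ of the degree-$d$ component of $p_{J,\mu}$. Then $\gamma_J=O(1)$ and
$$\max_J|\gamma_J|\ge X^{-c_1}.\tag{7}$$

*Averaging on both sides.* Let $B^+$ and $B^-$ be squares of $R^2\times R^2$ lattice points lying within $O(R^2)$ of $R^4v+R^3\hat\delta$ and $R^4v-R^3\hat\delta$, respectively. Since $v_1,v_2\ge X^{-c_1}$, equation (6) applies on both squares. On $B^\pm$,
$$\hat\delta\cdot t=\pm R^3\,\hat\delta\cdot\hat\delta+O(R^2),\qquad \hat\delta\cdot\hat\delta\ge\tfrac12.$$
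As $f$ is a separator, the real function
$$H(t)=\frac{G(y(t))}{(qR^4)^d\,e^{\mu(qt)}}$$
is non-negative on $B^+$ and non-positive on $B^-$.

On both squares, $t/R^4=v+O(1/R)$. Every other form $\mu'$ with a non-zero term in (6) therefore satisfies
$$(\mu'-\mu)(qt)\le-qR^4\big(X^{-c_1}-O(1/R)\big)\le-R^3.$$
It follows from (6) that
$$H(t)=\sum_J\gamma_J\chi_J(t)+O(1/R).$$

For $J\ne J'$, summing a geometric series in one coordinate shows that the mean of $\chi_J\overline{\chi_{J'}}$ on either square has modulus at most $2/R$. Hence the mean of $H\overline{\chi_J}$ on either square is $\gamma_J+O(1/R)$.

Taking the trivial character, we see that the means of $H$ on $B^+$ and $B^-$ differ by $O(1/R)$. One is non-negative and the other is non-positive, so both are $O(1/R)$. Since $H=|H|$ on $B^+$, every $\gamma_J$ is $O(1/R)=O(2^{-X})$. This contradicts (7) for large $X$, and proves tameness. □

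## 5 Examples with Zero Margin for All Rational Kernels

This section exhibits languages whose margin collapses, first over three letters and then over one.

### 5.1 Three Letters

**Corollary 1.** *Let $q_n=E_{n^2}(1)$ and*
$$\alpha=\sum_{n\ge1}\frac n{q_n},\qquad\beta=1-\sum_{n\ge1}\frac1{q_n}.$$
*Then the margin of $L_{\alpha,\beta}$ collapses.*

*Proof.* Truncating both series after $n$ terms gives a point of denominator at most $q_n$. Its error is $(-(n+1),1)/q_{n+1}+O(n/q_{n+2})$. For each fixed $h$, this has norm at most $1/E_h(q_n)$ when $n$ is large.

The directions converge to $(-1,0)$, at a distance asymptotic to $2/n$. They are therefore eventually farther than $1/q_n$ from any given finite set. Taking $X=q_n$ shows that the pair is not tame. □

Call $(\alpha,\beta)$ *wild* if, for every $h$ and every non-empty open interval $I\subset(0,1)$ with rational endpoints, some $r$ with error $\delta=(\delta_1,\delta_2)$ satisfies
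$$q_r\ge h,\qquad|\delta|<1/E_h(q_r),\qquad\delta_1<0<\delta_2,\qquad\delta_2/|\delta_1|\in I.$$
Each choice of $h$ and $I$ defines a dense open set of pairs, so the wild pairs are comeager. No wild pair is tame, since $I$ can be chosen away from the directions of $W$.

In contrast, almost every pair is tame. Indeed, by the Borel–Cantelli lemma, almost every pair has only finitely many approximations with $|\delta_r|\le2^{-q_r}$.

### 5.2 One Letter

A rotation can take the place of the additional letters.

**Theorem 4.** *If $(\alpha,\beta)$ is wild, then the margin of the stochastic language*
$$L=\{a^n:\sin(2\pi\alpha n)\cos(2\pi\sqrt2\,n)+\sin(2\pi\beta n)>0\}$$
*collapses.*

*Proof.* Suppose that a separator satisfies $|f(a^n)|\ge1/E_k(n)$ for large $n$. For such $n$, write
$$f(a^n)=\sum_{j=0}^Np_j(n)e^{\mu_jn}u_j^n,\qquad\mu_j\in\mathbb R,\quad|u_j|=1.$$
Let $\Gamma$ be the finite set consisting of zero and the leading coefficients of all non-zero subset sums of the $p_j$.

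*Choice of a threshold.* Consider a closed subgroup $S$ of a torus with coordinates $z_0,z_1,\dots,z_d$, such that $z_0$ maps $S$ onto the circle. Then $S$ contains a one-parameter subgroup $\phi$ with $z_0(\phi(t))=e^{it}$. Consider also a function $\Psi=\sum_{j\ge1}\gamma_jz_j$, with $\gamma_j\in\Gamma$, that is not identically zero on $S$.

Call $\zeta$ *exceptional* if, for some such pair $(S,\Psi)$, the function $\Psi$ vanishes on the entire fiber $\{z\in S:z_0=\zeta\}$. If $\Psi(z)\ne0$, the analytic function $t\mapsto\Psi(z\phi(t))$ has countably many zeros, and the curve $z\phi(t)$ meets every fiber. Thus each pair contributes countably many exceptional points. A torus has countably many closed subgroups, so there are countably many pairs. Fix $\tau\in(0,1)$ that is not the real part of an exceptional point.

*Grouping the terms.* Since the pair is wild, there is a sequence of approximations, indexed by $h\to\infty$, with
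$$q\ge h,\qquad|\delta|<1/E_h(q),\qquad\delta_1<0<\delta_2,\qquad\delta_2/|\delta_1|\to\tau.$$
For each of them, apply Lemma 4 to $\chi_j(t)=u_j^{qt}$, with $R_0=2^q$ and $R_{i+1}=E_{k+2}(R_i)$. Define $R$, $R'$, $\chi_J$ and $p_{J,\mu}$ as in Section 4.3. Call a sequence of integers $t=t_h$ *admissible* if $R\le t\le R^{O(1)}$.

For admissible $t$, replacing characters by their representatives changes $f(a^{qt})$ by at most $\exp(R^{O(1)})/R'$. This is eventually less than $1/E_k(qt)$, so some $p_{J,\mu}$ is non-zero. Divide by $(qt)^de^{\mu qt}$, where $\mu$ is the largest surviving exponent and $d$ is the largest degree for that exponent. The result is
$$\sum_J\gamma_J\chi_J(t)+o(1),\tag{8}$$
with $\gamma_J\in\Gamma$ not all zero. Pass to a subsequence on which the partition and the $\gamma_J$ are constant.

Since $R$ is bounded by a fixed tower in $q$, we also have $|\delta|qt\to0$. The expression defining $L$, evaluated at $n=qt$, therefore equals
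$$2\pi|\delta_1|qt\,\big(\cos(2\pi\sqrt2\,qt)-\tau+o(1)\big).\tag{9}$$

*Passage to the limit.* Fix a non-principal ultrafilter on the remaining indices. Let $S$ be the closure of the set of limits of
$$\big(e^{2\pi i\sqrt2\,qt},(\chi_J(t))_J\big)$$
over all admissible sequences. Sums of admissible sequences are admissible. Thus $S$ is a closed subsemigroup of a torus, and hence a subgroup.

If $|u|=1$ and $|u-1|\ge1/R$, the mean of $u^t$ over $R\le t<R+R^2$ has modulus at most $2/R$. Some $t$ in this range therefore has $\operatorname{Re}u^t\le2/R$. We use this observation twice.

- With $u=\chi_J(1)/\chi_{J'}(1)$, it shows that the coordinates $z_J$ are distinct characters of $S$. By the linear independence of characters, $\Psi=\sum_J\gamma_Jz_J$ is not identically zero on $S$.
- With $u=e^{2\pi ij\sqrt2\,q}$, for each fixed $j\ge1$, it shows that $z_0^j$ is non-trivial on $S$. Hence $z_0$ maps $S$ onto the circle.

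Comparing the signs of (8) and (9) gives $(\operatorname{Re}z_0-\tau)\Psi(z)\ge0$ on $S$. At any point with $\operatorname{Re}z_0=\tau$, the first factor changes sign along the one-parameter subgroup. So $\Psi$ vanishes at all such points, contrary to the choice of $\tau$. □

A language with a positive margin necessarily has a stochastic complement. This condition is not sufficient: by a theorem of Fliess [4], every one-letter stochastic language satisfies it, including those of Theorem 4.

## 6 Conclusion

The zero margin in the example of [3] can always be removed by changing the rational kernel. The same is true for every half-space of letter counts that satisfies a lower bound of fixed tower height. For the languages $L_{\alpha,\beta}$, tameness is the exact condition, and there is no intermediate case between a positive margin and decay beyond every fixed tower along a subsequence. Stochastic languages with such decay exist already over one letter. We do not know whether the dichotomy extends to half-spaces over larger alphabets or to all stochastic languages.
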